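\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pb}{\bar p}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Active Data Selection from Any Coreset,\\ with Tight Bounds for Low-Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data selection algorithm sees an embedding of every example, pays for each loss it evaluates, and must return a small weighted subset that represents the total loss. Sensitivity sampling uses about $m/\eps^2$ examples, where $m$ measures the complexity of the possible losses. Axiotis et al.\ [ICML 2024] and Cohen-Addad et al.\ [2026] replaced this product by a sum, for losses that are nearly constant on known clusters or nearly diagonal in a known basis. The diagonal condition already fails for the squared error of a general linear model.

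We show that loss queries break the product for \emph{every} family that has coresets. Suppose that a family of nonnegative functions has constant-factor coresets of size $m$. Then $\tilde O(m/\eps)+O(1/\eps^2)$ examples, chosen in two batches, estimate the total of an arbitrary loss to within $\eps$ times the total of its cheapest upper bound in the family. This is optimal in the worst case, up to logarithms. For losses comparable to $\|Ax\|_2^p$ with $A$ unknown, on data near a $k$-dimensional subspace, we determine the cost of relative error for every $p>0$. It is $\tilde\Theta(k+k^{p/2}/\eps+1/\eps^2)$, with no logarithms when $p=1$ or $p\ge2$. Thus, without a known basis, the bound $\tilde O(k+1/\eps^2)$ holds exactly when $p\le1$. For convex training, our subsets also give a guarantee for the retrained model.
\end{abstract}

\section{Introduction}
Running a large model on an example is expensive, while computing an embedding of the example is cheap. If the losses of all $n$ examples were known, then $1/\eps^2$ examples drawn in proportion to their losses would estimate the total to relative error $\eps$. When no losses are known, sensitivity sampling~\cite{LS10,FL11} hedges against every loss the model might have. This multiplies the sample size by a complexity parameter, giving $k/\eps^2$ for squared losses on data of rank $k$. Active data selection lies between these extremes, and its basic question is the following:
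\begin{quote}
How many losses must be evaluated in order to sample as well as if all of them were known?
\end{quote}

Sener and Savarese~\cite{SS18} posed batch active learning as the search for a subset with the same average loss as the dataset. Axiotis et al.~\cite{ACH24} made the number of loss evaluations part of the problem. They query $k$ cluster centers, extrapolate by H\"older continuity, and draw $O(1/\eps^2)$ examples. Cohen-Addad, Kunapuli, Mirrokni, Nikdan, Woodruff and Zhou~\cite{CKM26} argued that embeddings are better described by low rank than by clusters. They query $k$ basis vectors and again draw $O(1/\eps^2)$ examples. Their error involves the cost $\Phi_k$ of the best rank-$k$ approximation.

Both analyses require that $k$ values, at locations fixed in advance, essentially determine the loss. In~\cite{CKM26}, the loss at $\sum_j\alpha_jv_j$ must be within $\gamma\sum_j(\alpha_j^2+1)\ell(v_j)$ of the diagonal form $\sum_j\alpha_j^2\ell(v_j)$, and the error bound contains the term $\eps\gamma kn\max\ell$. Uniform sampling does as well once $\gamma\ge1/k$. Yet the squared linear loss $(\alpha_1+\dots+\alpha_k)^2$ needs $\gamma\ge(k-1)/2$. A general quadratic form has about $k^2/2$ parameters, and other natural families have far more. We would like to learn where the loss is large with many fewer queries than it takes to learn the loss.

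\section{Methodology and Contributions}
Let $D=\{x_1,\dots,x_n\}\subset\R^d$ be the embedded dataset. The losses $\ell_1,\dots,\ell_n\ge0$ are hidden, a query reveals one of them, and $L=\sum_i\ell_i$. A \emph{selection scheme} makes a few batches of queries, called \emph{pilot rounds}, and outputs a \emph{design} $\mu\in\R_{>0}^n$. Example $i$ is then selected independently with probability $\pi_i=\min\{1,\mu_i\}$. It gets weight $w_i=1/\pi_i$ if selected and $w_i=0$ otherwise.

The \emph{cost} of a scheme is the expectation of the number of queries plus $\sum_i\mu_i$, so it counts every example that is touched. The scheme has \emph{error} $\Delta$ if
\[
\E\,\Gamma(\mu)\le\Delta^2,\qquad\text{where}\quad\Gamma(\mu)=\sum_i\frac{\ell_i^2}{\mu_i}.
\]
In that case $\sum_iw_i\ell_i$ is an unbiased estimate of $L$ with standard deviation at most $\Delta$. Throughout, $0<\eps\le1/2$.

\paragraph{Selection from any coreset.}
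In~\cite{ACH24,CKM26}, the queries produce an upper bound on every loss, and the error is $\eps$ times the sum of these bounds. We compete with the best upper bound in hindsight. Let $\F\subseteq\R_{\ge0}^n$ be a nonempty closed set that is also closed under multiplication by nonnegative scalars. It need not be convex. We call its members \emph{envelopes}, write $f(Y)=\sum_{i\in Y}f_i$, and define
\[
\OPT_\F(\ell)=\min\{f([n]):f\in\F,\ f_i\ge\ell_i\text{ for all }i\}.
\]
We say that $\F$ has \emph{$(m,K)$-coresets} if for every $Y\subseteq[n]$ there are weights $\nu\ge0$, supported on at most $m$ points of $Y$, such that
\[
f(Y)\le\langle\nu,f\rangle\le Kf(Y)\qquad\text{for all }f\in\F.
\]
This is the usual notion of a strong coreset, at a single accuracy $K\ge1$ that may be poor.

\begin{theorem}[Selection from Any Coreset]\label{thm:general}
Suppose that $\F$ has $(m,K)$-coresets, and let $\Lambda=\log_2(nK/\eps)$. There is a scheme with one pilot round and cost
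\[
O\left(\frac{Km\Lambda^7}{\eps}+\frac{K}{\eps^2}\right)
\]
that has error $\eps\cdot\OPT_\F(\ell)$ for every $\ell\in\R^n_{\ge0}$.
\end{theorem}

The theorem needs no geometry, no parametrization of $\F$, and no assumption on $\ell$. If $\ell$ is within a constant factor of some envelope, then $\OPT_\F(\ell)=O(L)$ and the error is relative. Known coresets now yield selection schemes directly, with $K=2$:
\begin{itemize}
\item For $\lambda\,\mathrm{dist}(x,C)^p$ with an unknown set $C$ of $k$ centers, $m=\tilde O(k)$~\cite{HV20}.
\item For $\lambda\,\mathrm{dist}(x,V)^p$ with an unknown $k$-dimensional subspace $V$, $m=\tilde O(k^{\max\{1,p/2\}})$~\cite{WY25,LMW26}.
\end{itemize}
Here $p\ge1$ is fixed and $\lambda$ is unknown too. Neither bound depends on $d$.

\paragraph{Low-rank envelopes.}
Theorem~\ref{thm:general} bounds queries and not running time. For low-rank structure we give an explicit scheme and remove all logarithms. Given nonzero features $a_1,\dots,a_n$ that span $\R^k$, let $\F_p$ consist of the vectors $f_i=(a_i^\top Ha_i)^{p/2}$ with $H\succeq0$. Constants may depend on $p$ from now on.

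\begin{theorem}[Selection with Low-Rank Envelopes]\label{thm:lowrank}
For $p\ge2$, there is a scheme with one pilot round and cost $O(k^{p/2}/\eps+1/\eps^2)$ that has error $\eps\cdot\OPT_{\F_p}(\ell)$ for every $\ell\in\R^n_{\ge0}$. It computes Lewis weights and solves one convex program over $k\times k$ matrices.
\end{theorem}

Let $V$ be a $k$-dimensional subspace, and write $x=v(x)+r(x)$ with $v(x)\in V$ and $r(x)\perp V$. If $V$ is the top singular subspace, then $\sum_i\|r(x_i)\|^2=\Phi_k(D)$. Apply the theorem with $p=2$ and the features $(v(x_i),\|r(x_i)\|,1)$. At cost $O(k/\eps+1/\eps^2)$, the error is at most
\[
\eps\Big(\sum_i\|Av(x_i)\|^2+\lambda\Phi_k(D)+cn\Big)
\]
for \emph{every} matrix $A$ and $\lambda,c\ge0$ such that $\ell_i\le\|Av(x_i)\|^2+\lambda\|r(x_i)\|^2+c$ for all $i$. None of $A,\lambda,c$ has to be known or tuned. For example, this covers any network $\ell(x)=g(Wx)$ with an unknown first layer $W$ and a nonnegative $\beta$-smooth remainder $g$, since $g(z)\le2g(0)+\beta\|z\|^2$.

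\paragraph{The exact cost of low-rank selection.}
If the loss is also bounded from below by an envelope, then fewer queries can suffice.

\begin{assumption}\label{asm}
There are a constant $\kappa\ge1$, known numbers $\rho_i\ge0$, and an unknown matrix $A$ such that
\[
\|Av(x_i)\|^p-\rho_i\le\ell_i\le\kappa\|Av(x_i)\|^p+\rho_i\qquad\text{for all }i.
\]
\end{assumption}

\paragraph{Interpretation of the assumption.}
Write $R=\sum_i\rho_i$. The main case is $\rho_i=\lambda\|r(x_i)\|^p$, which gives $R=\lambda\Phi_k(D)$ for $p=2$. The assumption then holds, with $\lambda=O(\|A\|_\op^p)$, for any loss within a constant factor of $\|Ax\|^p$. Examples are PCA reconstruction error, the error of a linear model against a linear teacher, and, for $p=1$, the norm of a per-example gradient that is linear in the embedding. For $\gamma<1$, the hypothesis of~\cite{CKM26} implies the case where $p=2$ and $A$ is diagonal, with $\kappa=\frac{1+\gamma}{1-\gamma}$ and $\rho_i=\lambda\|r(x_i)\|^2+\gamma\sum_j\ell(v_j)$. Constants below may depend on $\kappa$.

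\begin{theorem}[Relative Error for Every Exponent]\label{thm:twosided}
For every $p>0$, under Assumption~\ref{asm} there is a scheme with error $\eps(L+R)$ and cost
\[
O\left(k\,\mathrm{polylog}\,k+\frac{k^{p/2}}{\eps}+\frac1{\eps^2}\right).
\]
The factor $\mathrm{polylog}\,k$ is absent if $p=1$ or $p\ge2$. The scheme uses two pilot rounds if $1<p<2$, and one otherwise.
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $p>0$ and $\kappa>1$, and let $\eps$ be below a small constant. Consider algorithms that query losses of data points and estimate $L$ with success probability $3/4$.
\begin{enumerate}
\item[(a)] Error $\eps L$ under Assumption~\ref{asm} with $R=0$ requires $\Omega(k+k^{p/2}/\eps+1/\eps^2)$ queries, however adaptive.
\item[(b)] For nonadaptive algorithms, the same task requires $\Omega(k^{\max\{1,p/2\}}/\eps^2)$ queries.
\item[(c)] Error $\eps\cdot\OPT_{\F_p}(\ell)$ for all $\ell$ requires $\Omega(k/\eps+1/\eps^2)$ queries, even on datasets where $\F_p$ has $(k,1)$-coresets.
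\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:twosided}. It also matches Theorem~\ref{thm:lowrank}, because $\OPT_{\F_p}(\ell)\le\kappa L$ on its instances. Part (c) shows that Theorem~\ref{thm:general} is optimal up to logarithms, for every $m$ and constant $K$. Table~\ref{tab} collects the bounds. Taking $\eps=k^{-1/2}$ shows that cost $\tilde O(k+1/\eps^2)$ is possible under Assumption~\ref{asm} if and only if $p\le1$. This does not contradict~\cite{CKM26}, where the form is diagonal in a known basis.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $p\le1$ & $1<p<2$ & $p\ge2$\\
\midrule
No pilot (sensitivity sampling) & $k/\eps^2$ & $k/\eps^2$ & $k^{p/2}/\eps^2$\\
Any loss, error $\eps\,\OPT_{\F_p}$ & $k/\eps+1/\eps^2$ & $k/\eps+1/\eps^2$ & $k^{p/2}/\eps+1/\eps^2$\\
Assumption~\ref{asm}, error $\eps(L+R)$ & $k+1/\eps^2$ & $k+k^{p/2}/\eps+1/\eps^2$ & $k^{p/2}/\eps+1/\eps^2$\\
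\bottomrule
\end{tabular}
\caption{The optimal cost of low-rank data selection. The last column is tight up to constants, and the others up to logarithmic factors.}
\label{tab}
\end{table}

\paragraph{The retrained model.}
The guarantees of~\cite{ACH24,CKM26} concern the loss of the current model. A bound on $\Gamma$ also controls retraining, when the queried score $\ell_i$ bounds the gradient of example $i$.

\begin{proposition}[Training on the Selected Subset]\label{prop:train}
Let $h_i$ be convex and $\ell_i$-Lipschitz on a closed convex subset $\Theta$ of a Hilbert space. For $\alpha>0$, let $F(\theta)=\sum_ih_i(\theta)+\frac\alpha2\|\theta\|^2$. Draw weights from a scheme with error $\Delta$, and let $\hat\theta$ minimize $\sum_iw_ih_i(\theta)+\frac\alpha2\|\theta\|^2$ over $\Theta$. Then
\[
\E F(\hat\theta)-\min_\Theta F\le\Delta^2/\alpha.
\]
\end{proposition}

Suppose, for instance, that the Lipschitz constants satisfy Assumption~\ref{asm} with $p=1$, and take $\alpha=\eps(L+R)$. After touching $O(k+1/\eps^2)$ examples, we obtain a model whose expected total loss is within $\frac32\eps(L+R)$ of that of every $\theta\in\Theta$ with $\|\theta\|\le1$. The number of model parameters plays no role.

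\section{Related Works}
\paragraph{Pilot samples.}
Using a first sample to design a second goes back to Neyman~\cite{Ney38}. Sampling by gradient norm is a standard way to reduce variance in training~\cite{ZZ15,KF18}, and its expense lies in obtaining the norms. The closest result to Theorem~\ref{thm:general} that we know is due to Heinrich~\cite{Hei24}, who studied mean computation in mixed-norm spaces. His bounds for $L_1(L_\infty)$ give the rate $m/\eps+1/\eps^2$, up to logarithms, when the envelopes are constant on $m$ known disjoint blocks. The block instances in our lower bounds are essentially his. Theorem~\ref{thm:general} obtains this rate for every family with coresets, where there is no partition to sample from. Chechik, Cohen and Kaplan~\cite{CCK15} estimate the sum of all distances among $N$ points from $O(N+1/\eps^2)$ distances. This is a precedent for our bound at $p=1$, and it uses the triangle inequality.

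\paragraph{Selection without queries.}
Kernel thinning~\cite{DM24,CGS25} and graphical spectral sketches~\cite{CGP18,LWZ25} improve on the $1/\eps^2$ rate without evaluating the function. They rely on its exact algebraic form. Theorem~\ref{thm:lower}(b) shows that no such improvement survives a constant multiplicative distortion.

\paragraph{Techniques.}
Our packing lemma treats a coreset as a short message, as in sketching lower bounds~\cite{ACK16}. Entropy was used to relate sparsification to a combinatorial parameter by Brakensiek and Guruswami~\cite{BG25}. That most measurements of a positive semidefinite matrix can be predicted without learning the matrix is familiar from quantum learning~\cite{Aar07}. Our fitting step follows the analysis of $p$-norm and matrix Bregman learners~\cite{GLS01,TRW05}. Our change of density is a form of Maurey's factorization theorem~\cite{Mau74}, applied to a quadratic form built from the observed losses. Proposition~\ref{prop:train} is the stability argument of~\cite{BE02,SSSS10} with unequal probabilities.

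\section{Preliminaries}
Vector norms are Euclidean, and $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We treat convex programs as exactly solvable. We use three known results. In the first two, $p>0$ and $a_1,\dots,a_n$ are nonzero vectors that span $\R^k$.

\begin{fact}[Lewis position~\cite{Lew78,SZ01,CP15}]\label{fact:lewis}
There are a positive probability vector $q$ and an invertible matrix $M$ such that the vectors $z_i=q_i^{-1/p}Ma_i$ satisfy $\|z_i\|^2=k$ and $\sum_iq_iz_iz_i^\top=I$.
\end{fact}

\begin{fact}[$\ell_p$ coresets~\cite{BLM89,SZ01,RR26}]\label{fact:lp}
There are weights $\nu\ge0$ with $O(k^{\max\{1,p/2\}}\,\mathrm{polylog}\,k)$ nonzero entries such that, for all $\theta\in\R^k$,
\[
\sum_i|\langle\theta,a_i\rangle|^p\le\sum_i\nu_i|\langle\theta,a_i\rangle|^p\le2\sum_i|\langle\theta,a_i\rangle|^p.
\]
For $p=1$, $O(k)$ nonzero entries suffice.
\end{fact}

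Averaging over $\theta\sim N(0,H)$ gives the same inequalities for $(a_i^\top Ha_i)^{p/2}$. Applying this to each subset of the data shows that $\F_p$ has coresets of the stated size with $K=2$. The linear bound for $p=1$ in~\cite{RR26} is not polynomial time. Lewis weight sampling gives $O(k\log k)$ efficiently~\cite{CP15}.

A class $\mathcal H\subseteq\{0,1,\star\}^G$ \emph{shatters} $Z\subseteq G$ if every vector in $\{0,1\}^Z$ is the restriction of a member of $\mathcal H$.

\begin{fact}[Disambiguation~\cite{AHHM21}]\label{fact:dis}
Suppose that $|G|\le n$ and that $\mathcal H$ shatters no set of size greater than $s\ge1$. There is a family of $\exp(O(s\log^2(2n)))$ vectors in $\{0,1\}^G$ such that every $h\in\mathcal H$ agrees with one of them wherever $h\ne\star$.
\end{fact}

\section{Problem Definition}
\subsection{Batch Selection and Variance Decomposition}
Fix a design $\mu$ and any vectors $g_i$ with $\|g_i\|\le\ell_i$. The weights are independent with mean one, so
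\[
\E\Big\|\sum_iw_ig_i-\sum_ig_i\Big\|^2=\sum_i\Big(\frac1{\pi_i}-1\Big)\|g_i\|^2\le\Gamma(\mu).
\]
Thus one design serves for the total loss, for the loss on any fixed subpopulation, and for any gradient dominated by the scores. By Cauchy--Schwarz, a design with $\sum_i\mu_i=T$ has $\Gamma(\mu)\ge L^2/T$, with equality when $\mu\propto\ell$. Error $\eps L$ is therefore what loss-proportional sampling achieves with $1/\eps^2$ examples.

A scheme with cost $Q$ and error $\Delta$ gives, by Markov's inequality, an algorithm that makes at most $16Q$ queries and estimates $L$ within $4\Delta$ with probability at least $3/4$. So Theorem~\ref{thm:lower} applies to schemes.

Our main designs are sums of two parts. One is proportional to a fitted envelope and handles the examples that this envelope covers, at cost $1/\eps^2$. The other is a sensitivity sample that handles the rest. If the uncovered examples carry an $\eps$ fraction of the loss, then the second part needs only $1/\eps$ samples per unit of sensitivity. The task of the pilot is therefore to cover most of the loss up to a constant factor.

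\subsection{Algorithms: Sampling from a Fitted Envelope}
Algorithm~\ref{alg:general} fits the cheapest envelope that dominates the pilot losses. The difficulty is to choose a pilot from which this fit generalizes, knowing only that coresets exist. We show that a family with small coresets cannot shatter many disjoint sets, with a bound that depends on the size of the sets and the height at which they are shattered. Maximal packings of shattered sets then define scores $\tau_i$. Among the examples of score about $u$, the family has dimension $O(u/t)$ at height $t$. A pilot that samples at rate $\beta u$ therefore leaves $\tilde O(1/(\beta t))$ of these examples uncovered. Their loss is $\tilde O(1/\beta)$, whatever $u$ and $t$ are.

\begin{algorithm}[ht]
\caption{Selection with a General Envelope Family}\label{alg:general}
\begin{algorithmic}[1]
\Require A family $\F$ with $(m,K)$-coresets; accuracy $\eps$.
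\State Compute the scores $\tau_i$ of Lemma~\ref{lem:scores}. Set $\beta=C_1\Lambda^4/\eps$ for a large constant $C_1$.
\State Query each $i$ independently with probability $\min\{1,\beta\tau_i\}$.
\State Let $\hat f\in\F$ minimize $\hat f([n])$ subject to $\hat f_i\ge\ell_i$ for all queried $i$.
\State \Return $\mu_i=\dfrac{\tau_i}{\eps}+\dfrac{200K}{\eps^2}\cdot\dfrac{\hat f_i}{\hat f([n])}$, omitting the second term if $\hat f$ is zero or does not exist.
\end{algorithmic}
\end{algorithm}

For low-rank envelopes we use a regularized fit instead. Let $p>1$ and $\pb=\min\{p,2\}$. Given a positive probability vector $q$ and nonzero vectors $z_i\in\R^k$, define for $P\succeq0$
\[
N(P)=\Big(\sum_iq_i(z_i^\top Pz_i)^{p/\pb}\Big)^{\pb/p},\qquad J(P)=\tr P^{\pb}+N(P)^{\pb}.
\]
The function $N$ is convex because $p/\pb\ge1$, and $J$ is strictly convex and coercive. The second term of $J$ keeps the envelope cheap. The first forces $J$ to rise whenever a new observation is badly underestimated, which limits how often this can happen.

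\begin{algorithm}[ht]
\caption{Selection with a Low-Rank Envelope}\label{alg:lowrank}
\begin{algorithmic}[1]
\Require Probabilities $q_i$; vectors $z_i$; budget $T$.
\State Pick $t$ uniformly from $\{1,\dots,T\}$. Query $t-1$ indices drawn independently from $q$.
\State Let $P\succeq0$ minimize $J(P)$ subject to $z_i^\top Pz_i\ge(\ell_i/q_i)^{2/p}$ for all queried $i$.
\State Set $\hat f_i=q_i(z_i^\top Pz_i)^{p/2}$.
\State \Return $\mu_i=Tq_i+T\hat f_i/\hat f([n])$, omitting the second term if $\hat f=0$.
\end{algorithmic}
\end{algorithm}

For $p\ge2$ we run Algorithm~\ref{alg:lowrank} in Lewis position. For $p<2$, that position does not bound the trace of the unknown form in terms of the total loss in the way the fit requires for $N$ and the trace to be matched to the loss at hand; we instead choose a position adapted to the loss. We first query a coreset, which confines the unknown form to a known trace ball, and then choose the position that is best for this ball. For $p\le1$, the resulting distribution already has optimal variance up to a constant. The proofs are in Appendix~\ref{app}.

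\appendix
\section{Missing Proofs}\label{app}

\subsection{Selection from Any Coreset}
Let $C=100K$ and $\F^*=\{f\in\F:f([n])\le1\}$. For $t\in(0,1]$, call $Z\subseteq[n]$ \emph{$t$-shattered} if every $P\subseteq Z$ has a \emph{witness} $f\in\F^*$ with
\[
f_i\ge t\quad(i\in P),\qquad f_i\le t/C\quad(i\in Z\setminus P).
\]
Subsets of a $t$-shattered set are $t$-shattered. Taking $P=Z$ shows that $t|Z|\le1$.

\begin{lemma}[Packing]\label{lem:pack}
If $Z_1,\dots,Z_b$ are disjoint $t$-shattered sets, each of size $s\ge1$, then
\[
bs^2t\le150Km\log_2(102nK/t^2).
\]
\end{lemma}

\begin{proof}
We build a random set $Y$ that can nearly be recovered from its coreset.

\emph{Rounding the coresets.} For each $Y\subseteq\bigcup_jZ_j$, fix a coreset. Its weights are at most $K/t$, because every $i\in Y$ has some $f\in\F^*$ with $f_i\ge t$. Round the weights up to multiples of $t/100$, and call the result $\nu(Y)$. Then
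\begin{equation}\label{eq:round}
f(Y)\le\langle\nu(Y),f\rangle\le Kf(Y)+t/100\qquad\text{for all }f\in\F^*,
\end{equation}
and $\nu(Y)$ takes at most $(102nK/t^2)^m$ values.

\emph{The random set.} Let $\alpha=st/C\le1$. Form $X$ by including each whole block $Z_j$ independently with probability $\alpha$, and put $N_0=\E|X|=\alpha bs$. Let $Y$ be a uniformly random subset of $X$. Let $Y'$ be a conditionally independent copy of $Y$ given $(X,\nu(Y))$. Then $Y'\subseteq X$, $\nu(Y')=\nu(Y)$, and the pair $(Y,Y')$ is exchangeable.

\emph{The two copies are close.} Fix a witness for every subset of every block. Let $f^j$ be the witness for $Z_j\setminus Y$, which depends only on $Y\cap Z_j$. Condition on $Z_j\subseteq X$ and on $Y\cap Z_j$. Each point outside $Z_j$ still lies in $Y$ with probability at most $\alpha/2$, and $f^j\le t/C$ on $Y\cap Z_j$. Hence
\[
\E[f^j(Y)\mid Z_j\subseteq X]\le\frac{st}C+\frac\alpha2=\frac{3st}{2C}.
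\]
Applying \eqref{eq:round} to both $Y'$ and $Y$ gives
\[
t\,|(Y'\setminus Y)\cap Z_j|\le f^j(Y')\le\langle\nu(Y),f^j\rangle\le Kf^j(Y)+t/100.
\]
So the expectation of $|(Y'\setminus Y)\cap Z_j|$ given $Z_j\subseteq X$ is at most $0.015s+0.01\le s/40$. Summing over $j$ and using exchangeability, $\E|Y\triangle Y'|\le N_0/20$.

\emph{Counting bits.} Write $\mathsf H$ for entropy in bits and $\mathsf h$ for the binary entropy function. By conditional independence, then subadditivity, and then concavity of $\mathsf h$,
\begin{align*}
\mathsf H(Y\mid X,\nu(Y))&=\mathsf H(Y\mid X,\nu(Y),Y')\le\mathsf H(Y\triangle Y'\mid X)\\
&\le\E\sum_{i\in X}\mathsf h\big(\Pr[i\in Y\triangle Y'\mid X]\big)\le N_0\,\mathsf h(1/20)\le0.3N_0.
\end{align*}
Since $\mathsf H(Y\mid X)=N_0$, we get $0.7N_0\le\mathsf H(\nu(Y))\le m\log_2(102nK/t^2)$. Substituting $N_0=bs^2t/(100K)$ proves the lemma.
\end{proof}

Let $\mathcal T$ be the set of powers of two in $[\eps/(2n),1]$.

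\begin{lemma}[Pilot Scores]\label{lem:scores}
There are $\tau_1,\dots,\tau_n\in[1/n,1]$, depending only on $\F$, $K$ and $\eps$, such that $\sum_i\tau_i=O(Km\Lambda^3)$ and:
\begin{enumerate}
\item[(i)] $f_i\le2\tau_i$ for every $f\in\F^*$ and every $i$;
\item[(ii)] for $t\in\mathcal T$, every nonempty $t$-shattered set $Z$ contains a point with $\tau_i\ge t|Z|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $t\in\mathcal T$ and each $s\in\{1,2,4,\dots\}$ with $s\le n$, choose a maximal collection of disjoint $t$-shattered sets of size $s$. Let $U_{t,s}$ be its union. Define $\tau_i$ as the maximum of $1/n$ and all values $st$ with $i\in U_{t,s}$. By Lemma~\ref{lem:pack}, $st\,|U_{t,s}|=O(Km\Lambda)$. There are $O(\Lambda^2)$ pairs $(t,s)$, which gives the bound on the sum.

For (i), we may assume $f_i>1/n$. Choose $t\in\mathcal T$ with $t\le f_i<2t$. The set $\{i\}$ is $t$-shattered, with witnesses $f$ and $0$. By maximality $i\in U_{t,1}$, so $\tau_i\ge t$. For (ii), take a subset of $Z$ whose size $s>|Z|/2$ is a power of two. By maximality it meets $U_{t,s}$.
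\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We analyze Algorithm~\ref{alg:general}. Its cost is at most $(\beta+1/\eps)\sum_i\tau_i+200K/\eps^2$, as required. The error bound is trivial if $\OPT_\F(\ell)$ is zero or infinite. Otherwise scale the losses so that $\OPT_\F(\ell)=1$. Then $L\le1$, $\hat f\in\F^*$, and $\ell_i\le2\tau_i$ for all $i$.

Call $i$ \emph{uncovered} if $\ell_i>2C\hat f_i$. We claim that, with probability at least $1-\eps$, the uncovered points have total loss at most $2\eps$.

The points with $\ell_i<\eps/n$ contribute at most $\eps$. Partition the others into $O(\Lambda^2)$ groups, on each of which
\[
t\le\ell_i<2t\qquad\text{and}\qquad u\le\tau_i<2u,
\]
for some $t\in\mathcal T$ and some power of two $u$. The groups do not depend on the pilot. Fix a nonempty group $G$, and note that $4u/t>1$ because $t\le\ell_i\le2\tau_i<4u$.

Each $f\in\F^*$ labels $i\in G$ by $1$ if $f_i\ge t$, by $0$ if $f_i\le t/C$, and by $\star$ otherwise. By Lemma~\ref{lem:scores}(ii), this class shatters no set of size greater than $4u/t$. Fact~\ref{fact:dis} gives a family $\mathcal W$ of $\exp(O(\Lambda^2u/t))$ subsets of $G$ such that every $f\in\F^*$ has some $W\in\mathcal W$ with
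\[
\{i\in G:f_i\le t/C\}\subseteq W\subseteq\{i\in G:f_i<t\}.
\]
Let $\hat W$ be such a set for $\hat f$. It contains every uncovered point of $G$, since there $\hat f_i<\ell_i/(2C)<t/C$. It contains no queried point, since there $\hat f_i\ge\ell_i\ge t$.

A fixed $W\subseteq G$ contains no queried point with probability at most $e^{-\beta u|W|}$. Take a union bound over $\mathcal W$ and over the groups. With probability at least $1-\eps$, in every group,
\[
|\hat W|\le\frac{O(\Lambda^2u/t+\Lambda)}{\beta u}=O\Big(\frac{\Lambda^2}{\beta t}\Big).
\]
The uncovered loss in a group is then at most $2t|\hat W|=O(\Lambda^2/\beta)$. Its sum over the groups is $O(\Lambda^4/\beta)\le\eps$ when $C_1$ is large. This proves the claim. Since $L\le1$, the expected uncovered loss is at most $3\eps$.

A covered point has $\mu_i\ge\ell_i/\eps^2$, because $\hat f([n])\le1$ and $2C=200K$. Every point has $\mu_i\ge\ell_i/(2\eps)$. Therefore
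\[
\E\,\Gamma(\mu)\le\eps^2L+2\eps\cdot3\eps\le7\eps^2.
\]
Running the algorithm with $\eps/3$ completes the proof.
\end{proof}

\subsection{Selection with Low-Rank Envelopes}
\begin{lemma}\label{lem:breg}
For $1<s\le2$ and $P,Q\succeq0$,
\[
\tr Q^s-\tr P^s-s\tr\big(P^{s-1}(Q-P)\big)\ge(s-1)\|Q^{1/2}-P^{1/2}\|_\op^{2s}.
\]
\end{lemma}

\begin{proof}
For $x,y\ge0$, the weighted AM--GM inequality gives $(2-s)x^s+2(s-1)(xy)^{s/2}\ge sxy^{s-1}$. Equivalently,
\[
x^s+(s-1)y^s-sxy^{s-1}\ge(s-1)(x^{s/2}-y^{s/2})^2.
\]
Apply this to each eigenvalue $x$ of $Q$ and each eigenvalue $y$ of $P$. Multiply by the squared inner product of the corresponding unit eigenvectors, and sum. This shows that the left side of the lemma is at least $(s-1)\delta^2$, where $\delta=\|Q^{s/2}-P^{s/2}\|_F$.

Now $Q^{s/2}\preceq P^{s/2}+\delta I$. The map $x\mapsto x^{1/s}$ is operator monotone and subadditive, so
\[
Q^{1/2}\preceq(P^{s/2}+\delta I)^{1/s}\preceq P^{1/2}+\delta^{1/s}I.
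\]
The same holds with $P$ and $Q$ exchanged. Hence $\|Q^{1/2}-P^{1/2}\|_\op\le\delta^{1/s}$.
\end{proof}

\begin{lemma}[Fitting]\label{lem:fit}
Let $p>1$ and $\|z_i\|^2\le k$ for all $i$. Suppose that some $H\succeq0$ and $B>0$ satisfy
\[
\ell_i\le q_i(z_i^\top Hz_i)^{p/2}\ \text{ for all }i,\qquad\max\{\tr H,N(H)\}\le B^{2/p}.
\]
Then Algorithm~\ref{alg:lowrank}, which knows neither $H$ nor $B$, has cost at most $3T$ and
\[
\E\,\Gamma(\mu)=O\Big(\frac{k^p}{T^2}+\frac1T\Big)B^2.
\]
\end{lemma}

\begin{proof}
The cost bound is immediate. Since $J$ is homogeneous, scaling the losses does not change $\mu$, so assume $B=1$. Put $y_i=\ell_i/q_i$.

Draw $i_1,\dots,i_T$ independently from $q$. For $1\le t\le T+1$, let $P_t$ be the solution of the convex program with the constraints for $i_1,\dots,i_{t-1}$, and let $\varphi_t(i)=(z_i^\top P_tz_i)^{p/2}$. The algorithm uses $P_t$ for a uniform $t\le T$. The matrix $H$ is always feasible, so $J(P_t)\le J(H)\le2$. Since $p/2\le p/\pb$, the power mean inequality gives
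\begin{equation}\label{eq:mass}
\sum_iq_i\varphi_t(i)\le N(P_t)^{p/2}\le2^{p/2},\qquad L\le N(H)^{p/2}\le1.
\end{equation}

\emph{The fitted matrix moves little in total.} The matrix $P_{t+1}$ is feasible for the program that defines $P_t$. Differentiate along the segment from $P_t$ to $P_{t+1}$, and use the convexity of $N^{\pb}$. Optimality of $P_t$ gives
\[
\pb\tr\big(P_t^{\pb-1}(P_{t+1}-P_t)\big)+N(P_{t+1})^{\pb}-N(P_t)^{\pb}\ge0.
\]
Let $\delta_t=\|P_{t+1}^{1/2}-P_t^{1/2}\|_\op$. Adding the inequality of Lemma~\ref{lem:breg} gives $J(P_{t+1})-J(P_t)\ge(\pb-1)\delta_t^{2\pb}$. So $\sum_t\delta_t^{2\pb}\le2/(\pb-1)$. Since $p\ge\pb$, also $\sum_t\delta_t^{2p}=O(1)$.

\emph{Every underestimate moves it.} Let $U_t=\{i:y_i>2^p\varphi_t(i)\}$. If $i=i_t$ lies in $U_t$, then
\[
\|P_t^{1/2}z_i\|<\tfrac12y_i^{1/p}\qquad\text{and}\qquad\|P_{t+1}^{1/2}z_i\|\ge y_i^{1/p}.
\]
Hence $\frac12y_i^{1/p}\le\sqrt k\,\delta_t$, that is, $y_i^2\le(4k)^p\delta_t^{2p}$. The index $i_t$ is independent of $U_t$, so
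\begin{equation}\label{eq:mistakes}
\sum_{t=1}^T\E\sum_{i\in U_t}q_iy_i^2=\E\sum_{t=1}^Ty_{i_t}^2\mathbf 1[i_t\in U_t]=O(k^p).
\end{equation}

\emph{The design.} Suppose that the algorithm picks $t$. For $i\notin U_t$, \eqref{eq:mass} gives $\mu_i\ge2^{-3p/2}T\ell_i$. For $i\in U_t$ we use $\mu_i\ge Tq_i$. Thus
\[
\Gamma(\mu)\le\frac{2^{3p/2}L}{T}+\frac1T\sum_{i\in U_t}q_iy_i^2.
\]
Averaging over $t$ and applying \eqref{eq:mistakes} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowrank}]
Take $q$ and $z_i$ from Fact~\ref{fact:lewis}, and assume $\ell\ne0$. The cheapest envelope can be written as $f_i=q_i(z_i^\top Hz_i)^{p/2}$. Here $\pb=2$, so $N(H)^{p/2}=\OPT_{\F_p}(\ell)$. Moreover $\tr H=\sum_iq_iz_i^\top Hz_i\le N(H)$, because $p\ge2$. Apply Lemma~\ref{lem:fit} with $B=\OPT_{\F_p}(\ell)$ and $T$ a large multiple of $k^{p/2}/\eps+1/\eps^2$.
\end{proof}

\subsection{Relative Error for Every Exponent}
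\begin{lemma}[Change of Density]\label{lem:density}
Let $0<p<2$. Suppose that $f_i\le\ell_i\le\kappa f_i$ for some $f\in\F_p$. After querying the support $S$ of the weights in Fact~\ref{fact:lp}, we can either conclude that $\ell=0$, or compute a positive probability vector $q$ and nonzero vectors $z_i$ with the following properties. First, $\|z_i\|^2\le k$ and $\sum_iq_iz_iz_i^\top\preceq I$. Second, some $H'\succeq0$ satisfies
\[
\ell_i\le q_i(z_i^\top H'z_i)^{p/2}\ \text{ for all }i,\qquad(\tr H')^{p/2}\le8\kappa^2L.
\]
\end{lemma}

\begin{proof}
Write $f_i=(a_i^\top Ha_i)^{p/2}$ and $W=\sum_{j\in S}\nu_j\ell_j$. Then $f([n])\le W\le2\kappa f([n])\le2\kappa L$. If $W=0$, then $\ell=0$. Otherwise scale the losses so that $W=1/2$. Put $c_j=\ell_j+1/(2|S|\nu_j)>0$, so that $\sum_{j\in S}\nu_jc_j=1$.

The vectors $a_j$ with $j\in S$ span $\R^k$, by Fact~\ref{fact:lp}. We can therefore change coordinates, using only observed values, so that
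\[
\sum_{j\in S}\nu_jc_j^{1-2/p}a_ja_j^\top=I.
\]
Since $a_j^\top Ha_j\le c_j^{2/p}$ on $S$, we have $\tr H\le1$ in these coordinates. For every $Q\succeq0$, the coreset property and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\sum_i(a_i^\top Qa_i)^{p/2}\le\sum_{j\in S}\nu_jc_j\big(c_j^{-2/p}a_j^\top Qa_j\big)^{p/2}\le(\tr Q)^{p/2}.
\end{equation}

Among $P\succeq0$ with $\tr P=1$, choose $P$ to maximize the concave function $\sum_i(a_i^\top(P+I/k)a_i)^{p/2}$. Set
\[
Q=P+I/k,\quad u_i=(a_i^\top Qa_i)^{p/2},\quad U=\sum_iu_i,\quad q_i=u_i/U,\quad z_i=u_i^{-1/p}a_i.
\]
By \eqref{eq:jensen}, $U\le2$. Since $Q\succeq I/k$, we have $\|z_i\|^2\le k$. The gradient of the objective at $P$ is $\frac p2G$, where $G=\sum_iu_iz_iz_i^\top$. Optimality of $P$ gives
\[
\|G\|_\op\le\tr(GP)\le\tr(GQ)=U,
\]
so $\sum_iq_iz_iz_i^\top\preceq I$. Finally, let $H'=(\kappa U)^{2/p}H$. Then $q_i(z_i^\top H'z_i)^{p/2}=\kappa f_i\ge\ell_i$, and $(\tr H')^{p/2}\le2\kappa=4\kappa W\le8\kappa^2L$.
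\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
We first absorb the residuals. Let $\ell_i'=\ell_i+2\rho_i$, which is known once $\ell_i$ is. Then
\[
\|Av(x_i)\|^p+\rho_i\le\ell_i'\le\kappa\|Av(x_i)\|^p+3\rho_i.
\]
So $\ell_i'$ is within constant factors of $(\|Av(x_i)\|^2+\rho_i^{2/p})^{p/2}$. This is a member of $\F_p$ for the features $a_i=(v(x_i),\rho_i^{1/p})$, which span at most $k+1$ dimensions. Points with $a_i=0$ have zero loss, and we give them $\mu_i=1/n$. Since $\ell\le\ell'$ and $\sum_i\ell'_i=L+2R$, it suffices to treat $\ell'$. After changing $\kappa$ and $k$, we may thus assume that $f\le\ell\le\kappa f$ for some $f\in\F_p$, and aim for error $O(\eps L)$.

If $p\ge2$, apply Theorem~\ref{thm:lowrank}, using $\OPT_{\F_p}(\ell)\le\kappa L$.

If $p<2$, spend the first pilot round on Lemma~\ref{lem:density}. This takes $O(k\,\mathrm{polylog}\,k)$ queries, or $O(k)$ if $p=1$. If $\ell=0$, any design works. For $p\le1$, output $\mu=q/\eps^2$. By Jensen's inequality,
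\[
\Gamma(\mu)\le\eps^2\sum_iq_i(z_i^\top H'z_i)^p\le\eps^2(\tr H')^p\le(8\kappa^2\eps L)^2.
\]
For $1<p<2$ we have $\pb=p$, so $N(H')=\sum_iq_iz_i^\top H'z_i\le\tr H'$. Run Algorithm~\ref{alg:lowrank} as a second pilot round with $T=\lceil k^{p/2}/\eps+1/\eps^2\rceil$, and apply Lemma~\ref{lem:fit} with $B=8\kappa^2L$. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All datasets lie in $V=\R^k$, and $\rho=0$. We use two standard arguments.

\emph{Hidden point.} Suppose that, on one dataset, each of the instances $j=1,\dots,N$ differs from a null instance only in $\ell_j$, and shares no correct answer with it. On the null instance, the algorithm must query each $j$ with probability at least $1/2$. So it makes at least $N/2$ queries.

\emph{Hidden bias.} Suppose that vectors $u_1,\dots,u_N$ and matrices $H_1,\dots,H_N\succeq0$ are such that the values $g_{ij}=(u_i^\top H_ju_i)^{p/2}$ satisfy $g_{jj}\ge c\sum_ig_{ij}>0$ for a constant $c>0$. Repeat every vector a large number of times. Fix $j$, and give the copies of $u_i$ loss $g_{ij}$ for $i\ne j$. Give each copy of $u_j$, independently, loss $\kappa g_{jj}$ with probability $1/2\pm C_2\eps$ and loss $g_{jj}$ otherwise. All these instances satisfy Assumption~\ref{asm}.

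If $C_2$ is large in terms of $c$ and $\kappa$, then a correct estimate reveals the sign, except with probability tending to zero as the number of copies grows. A query to a copy of $u_j$ contributes $O(\eps^2)$ to the KL divergence between the two cases, and other queries contribute nothing. So the algorithm queries $\Omega(1/\eps^2)$ copies of $u_j$ in expectation. A nonadaptive algorithm must do so for every $j$, and makes $\Omega(N/\eps^2)$ queries.

\emph{Coordinate instances.} The hidden bias argument with $u_j=e_j$ and $H_j=e_je_j^\top$ gives the bound $\Omega(1/\eps^2)$ in (a), and $\Omega(k/\eps^2)$ in (b). It also gives $\Omega(1/\eps^2)$ in (c), since $\OPT_{\F_p}(\ell)\le\kappa L$.

On the dataset $e_1,\dots,e_k$, compare $\ell=0$ with a single unit loss. The hidden point argument gives $\Omega(k)$ in (a). Now repeat each $e_j$ exactly $\lfloor1/(3\eps)\rfloor$ times. A single unit loss has $\eps\,\OPT_{\F_p}(\ell)\le1/3$, so the same argument gives $\Omega(k/\eps)$ in (c). On all these datasets, one weighted copy of each $e_j$ that occurs in $Y$ is an exact coreset for $Y$. This proves (c).

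\emph{Nearly orthogonal instances.} It remains to prove the bounds involving $k^{p/2}$, and we may assume $k\ge16$. We use the polynomial construction of DeVore~\cite{DeV07}. Choose a prime $s\in[\sqrt k/2,\sqrt k]$, so that $s\ge k^{1/4}$, and let $b=\lceil4p\rceil$. For each polynomial of degree at most $b$ over $\mathbb F_s$, take the normalized indicator vector of its graph in $\R^{s^2}\subseteq\R^k$. This gives at least $k^p$ unit vectors $u_i$, with $|\langle u_i,u_j\rangle|\le b/s\le2b/\sqrt k$ for $i\ne j$. Put
\[
\eta=\frac{\kappa^{2/p}-1}{4b^2},\qquad H_j=I+\eta k\,u_ju_j^\top,\qquad h=(1+\eta k)^{p/2}-1=\Omega(k^{p/2}).
\]
Then $g_{jj}=1+h$, and $1\le g_{ij}\le\kappa$ for $i\ne j$. The hidden bias argument with $N=\lfloor k^{p/2}\rfloor$ completes (b).

For (a), we may assume $\eps\ge k^{-p/2}$, since otherwise $k^{p/2}/\eps\le1/\eps^2$. Take $N=\lfloor\min\{h/(3\eps),k^p\}\rfloor$ of the vectors, so that $N+1=\Omega(k^{p/2}/\eps)$. If $N=0$, there is nothing to prove. In the null instance, every loss equals $\kappa$, which satisfies Assumption~\ref{asm} with $A=I$. In instance $j$, change $\ell_j$ to $\kappa(1+h)$. This satisfies the assumption with $A=H_j^{1/2}$. The totals are $\kappa N$ and $\kappa(N+h)$, and $(1+\eps)N<(1-\eps)(N+h)$ for $\eps\le1/4$. The hidden point argument gives $\Omega(k^{p/2}/\eps)$.
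\end{proof}

\subsection{Training on the Selected Subset}
\begin{proof}[Proof of Proposition~\ref{prop:train}]
Condition on the design, and let $F_w$ be the weighted objective. Fix $i$, and condition also on all weights other than $w_i$. Let $\theta^0$ and $\theta^1$ be the minimizers when $w_i=0$ and $w_i=1/\pi_i$. Adding the two strong convexity inequalities gives
\[
\alpha\|\theta^0-\theta^1\|^2\le\frac{h_i(\theta^0)-h_i(\theta^1)}{\pi_i}\le\frac{\ell_i}{\pi_i}\|\theta^0-\theta^1\|.
\]
Hence $h_i(\theta^0)-h_i(\theta^1)\le\ell_i^2/(\alpha\pi_i)$, and
\[
\E\big[(1-w_i)h_i(\hat\theta)\big]=(1-\pi_i)\big(h_i(\theta^0)-h_i(\theta^1)\big)\le\frac{\ell_i^2}{\alpha\mu_i}.
\]
Average over the other weights and sum over $i$ to get $\E[F(\hat\theta)-F_w(\hat\theta)]\le\Gamma(\mu)/\alpha$. If $\theta^*$ minimizes $F$, then $\E F_w(\hat\theta)\le\E F_w(\theta^*)=F(\theta^*)$. Add these inequalities and average over the design.
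\end{proof}

\section{Conclusion}
One batch of loss queries lowers the cost of data selection from $m/\eps^2$ to $\tilde O(m/\eps)+O(1/\eps^2)$ whenever the candidate upper bounds have constant-factor coresets of size $m$. For low-rank losses of degree $p$, the optimal cost of relative error is $\tilde\Theta(k+k^{p/2}/\eps+1/\eps^2)$.

These results have three limitations. We do not know how to compute the general pilot scores efficiently, and we have not optimized the factor $\Lambda^7$. The lower bounds apply to queries at data points, and not to synthetic inputs such as the singular vectors used in one algorithm of~\cite{CKM26}. Finally, we have not evaluated the schemes experimentally.

\end{document}
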